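# Variable-Rate Coding over Quasi-Static SIMO Channels with Regular Fading: Zero Dispersion and a Cube-Root Excess over Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximal expected rate at blocklength $n$ over a quasi-static fading channel with one transmit antenna and channel state information (CSI) at the receiver only. The receiver is credited with the number of leading message bits that it recovers. The limit of this rate is the expected capacity, which the broadcast approach attains. We show that, for every fixed error probability and every regular fading law (including i.i.d. Rayleigh, Rician and Nakagami fading), the maximal expected rate eventually lies *above* the expected capacity, by $n^{-2/3}$ up to logarithmic factors. In particular, the dispersion is zero, although convergence is much slower than the $O(n^{-1}\log n)$ known for outage capacity. The upper bound holds for arbitrary codes, layered or not, and for every fading law with finite mean gain. It rests on a variable-rate form of the entropy power inequality whose remainder lies far below the $\sqrt n$ scale of Gaussian concentration.

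## I. Introduction

Suppose that a packet must be sent within one coherence interval of a fading channel whose realization is unknown to the transmitter. One option is to fix the rate and lose the packet when the channel is weak, which leads to outage capacity [1]. Another is to order the bits by importance and let the receiver recover as many as the channel permits. This is the *broadcast approach* [2]–[4], and its figure of merit is the *expected capacity* $C_{\rm e}$ [5], [6].

Both capacities are limits of infinite blocklength, whereas the quasi-static model describes short packets. Yang, Durisi, Koch and Polyanskiy [7] resolved this tension for outage capacity. Under mild conditions on the fading, they proved that the maximal fixed rate at blocklength $n$ is within $O(n^{-1}\log n)$ of its limit. The $1/\sqrt n$ term found for ergodic channels [8] is absent: the dispersion is zero.

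For expected capacity the tension is greater. Over the usual fading laws, $C_{\rm e}$ is attained only in the limit of infinitely many superimposed layers, so each layer of a finite packet is short. This paper determines how fast the best variable-rate codes approach $C_{\rm e}$.

*Previous results:* We use the variable-to-fixed formulation of Verdú and Shamai [6]. The first-order converse comes from Bergmans' entropy power argument for the Gaussian broadcast channel [9], with one receiver for each fading state. For two receivers, Fong and Tan [10] and Liu, van Handel and Verdú [11] obtained converses with a remainder of order $\sqrt n$ nats, and Tan [12] recently found the exact $\sqrt n$ term. Wu *et al.* [13] gave an achievable region with zero second-order term for two users under quasi-static fading. These results concern a fixed number of messages of fixed sizes. We know of no published converse for the expected rate with a remainder of $o(\sqrt n)$ nats.

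*Contributions:* Let $R^*(n,\epsilon)$ be the maximal expected rate when the decoded string may contain an error with probability at most $\epsilon$. Assume one transmit antenna, receiver CSI, and fading that is regular in the sense of Definition 2. We prove that, for large $n$ and all $n^{-1/5}\le\epsilon\le1$,

$$
c\,\frac{(\log n)^{2/3}}{n^{2/3}}\;\le\;R^*(n,\epsilon)-C_{\rm e}\;\le\;C\,\frac{(\log n)^{21}}{n^{2/3}}, \tag{1}
$$

with positive constants $c$ and $C$. This fixes both the exponent and the sign of the second-order term. The upper bound is the main result. It needs no regularity, no restriction on $\epsilon$, and no structure in the code. We do not determine the power of the logarithm.

*Proof techniques:* The lower bound collects, in each of about $(n/\log n)^{1/3}$ layers, part of the logarithmic third-order gain known from the AWGN channel [8], [14].

For the upper bound we apply the logarithmic Sobolev inequality [15] conditionally on the decoded bits. Each change of the decoded length, as the noise level varies, costs $O(\log n)$ nats. We then show that a code either needs only about $n^{1/3}$ such changes or pays for the others through slack in that inequality.

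The conditioning step adapts the IMS localization formula [16] and Föllmer's entropy approach to time reversal [17]. The control of the score function by the slack is in the spirit of Eldan, Lehec and Shenfeld [18]. The final anticoncentration step resembles Nazarov's estimate of Gaussian perimeter [19].

*Notation:* Logarithms are natural, and $|\cdot|$ is the Euclidean norm or the length of an interval. The first $\ell$ bits of a string $B$ are $B^\ell$. The interval $qI$ is concentric with $I$ and $q$ times as long. Positive constants $c,C$ may change from line to line and depend on neither $n$ nor the code. We take $n$ large throughout. A statement holds *typically* if it fails with probability $O(n^{-100})$.

## II. System Model

The channel output is

$$
\mathbb Y=\mathbf x\,\mathbf H^{\rm T}+\mathbb W .
$$

Here $\mathbf x\in\mathbb C^n$ is the codeword, $\mathbf H\in\mathbb C^{n_r}$ is the fading vector, and $\mathbb W$ is independent of $\mathbf H$ with i.i.d. $\mathcal{CN}(0,1)$ entries. We always assume $0<\mathbb E|\mathbf H|^2<\infty$. The SNR is $\rho>0$.

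**Definition 1.** An $(n,R,\epsilon)$ code consists of a message length $K$, which is unrestricted, and of:

1. an encoder $f:\{0,1\}^K\to\mathbb C^n$ with $|f(\cdot)|^2\le n\rho$;
2. a decoder that maps $(\mathbb Y,\mathbf H)$ to a binary string $\hat B$ of length at most $K$.

For a uniform message $B$ we require

$$
\mathbb P[\hat B\text{ is not a prefix of }B]\le\epsilon,\qquad \mathbb E[\operatorname{cp}(\hat B,B)]\log2\ge nR,
$$

where $\operatorname{cp}$ is the length of the longest common prefix. The supremum of such $R$ is $R^*(n,\epsilon)$.

The case $\epsilon=1$ is the criterion of [6]. An upper bound for it also applies to stricter criteria, such as giving no credit for an output that contains an error.

Put $T=1/|\mathbf H|^2$ and $\varphi(t)=\mathbb P[T\le t]$. Maximal-ratio combining reduces the channel to $\mathbf x+\sqrt T\,Z$ with $Z\sim\mathcal{CN}(0,\mathsf I_n)$. We call $T$ the noise level.

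## III. Asymptotic Results and Preview

A thin layer of power $dz$, decoded at noise level $t$ under interference power $z$, carries $dz/(t+z)$ nats per channel use. It is received with probability $\varphi(t)$. Accordingly, the expected capacity [3], [6] can be written as

$$
C_{\rm e}=\int_0^\rho\max_{t>0}\frac{\varphi(t)}{t+z}\,dz. \tag{2}
$$

**Definition 2.** The fading is *regular* if there is an interval $[t_-,t_+]\subset(0,\infty)$ such that:

1. near this interval, $\varphi$ is twice continuously differentiable, with $\varphi'>0$ and $\varphi''<0$;
2. the function $z(t)=\varphi(t)/\varphi'(t)-t$ maps the interval onto $[0,\rho]$;
3. each $t$ in the interval attains the maximum in (2) for $z=z(t)$.

Regularity holds at every SNR if $|\mathbf H|^2$ has a positive smooth density $p$ with $(\log(s^2p(s)))''<0$. Indeed, $\varphi$ is then convex up to one inflection point and concave after it. On the concave part, $z(t)$ increases from a negative value to infinity, and every tangent with $z(t)\ge0$ lies above $\varphi$. This covers i.i.d. Rayleigh, Rician and Nakagami fading.

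The following intuition, which the proofs do not use, explains the exponent in (1). In a finely layered code, the score of a prefix that is $j$ nats away from the nominal length behaves like $-j^2/n$ plus a random walk in $j$. The two terms balance at $j\approx n^{2/3}$, as for Brownian motion with parabolic drift [20]. The decoded length therefore moves in about $n^{1/3}$ jumps as the noise level varies, and each jump contributes a logarithmic number of nats. The converse must show that no other kind of code can profit from more jumps.

## IV. Bounds on the Expected Rate

### A. Achievability

**Theorem 1.** For regular fading there is a $c>0$ such that, for all large $n$,

$$
R^*(n,n^{-1/5})\ge C_{\rm e}+c\,(n^{-1}\log n)^{2/3}.
$$

*Proof:* The code is a Gaussian tree code in which each layer carries a logarithmic number of nats more than its mutual information. The layers are decoded jointly. See Appendix I. ∎

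### B. Converse

We first state the inequality behind the converse. Let $X\in\mathbb R^{2n}$ be a function of a uniform binary string $B$. Let $Y_t=X+W_t$, where $W$ is an independent standard Brownian motion. Write $\mathsf h(t)$ and $\mathsf J(t)$ for the differential entropy and Fisher information of $Y_t$. Define

$$
V(t)=\log2\cdot\max\mathbb E\big[\min\{\operatorname{cp}(\hat B,B),n^2\}\big],
$$

where the maximum is over decoders that observe $Y_t$. Since a decoder may add noise, $V$ is nonincreasing.

**Theorem 2.** Fix $\bar z<\infty$. There is a $C$ such that the following holds for all large $n$. If $|X|\le n^2$, $0\le z\le\bar z$, $[a,b]\subset[1,2]$ and $b-a\le n^{-1/3}$, then

$$
\int_a^bV(t)\,dt\le\Big[(t+z)\big(\mathsf h(t)-n\log(2\pi e(t+z))\big)\Big]_{t=a}^{t=b}+C\log^{21}n\,\Big(1+\frac{\mathsf J(a)-\mathsf J(b)}{n^{2/3}}\Big). \tag{3}
$$

*Proof:* See Appendix III. ∎

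The entropy power inequality says that the bracketed increment is nonnegative. Theorem 2 says that this increment also pays for all decodable leading bits, even though their number depends on the noise realization.

**Theorem 3.** For every fading law with $0<\mathbb E|\mathbf H|^2<\infty$ there is a $C$ such that, for all large $n$,

$$
R^*(n,1)\le C_{\rm e}+C\,n^{-2/3}\log^{21}n .
$$

*Proof:* We sum (3) over short intervals, with weights that make the entropies cancel. See Appendix II. ∎

### C. Asymptotic Analysis

**Theorem 4.** For regular fading, (1) holds for all large $n$ and all $\epsilon\in[n^{-1/5},1]$. In particular, for fixed $\epsilon\in(0,1]$,

$$
R^*(n,\epsilon)=C_{\rm e}+n^{-2/3+o(1)},\qquad \sqrt n\,\big(R^*(n,\epsilon)-C_{\rm e}\big)\to0 .
$$

*Proof:* Combine Theorems 1 and 3, using that $R^*$ is nondecreasing in $\epsilon$. ∎

## V. Conclusion

With one transmit antenna, receiver CSI and regular fading, expected capacity shares the zero-dispersion property of outage capacity. Its finite-blocklength correction is positive and of order $n^{-2/3}$, up to logarithms. No code improves on this exponent over a jointly decoded Gaussian superposition code. The exact logarithmic factor and the case of several transmit antennas remain open.

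## Appendix I: Proof of Theorem 1 (Achievability)

### A. The code

We will choose $C_0$ large and then $\eta>0$ small. In this appendix $c$ and $C$ depend on neither. Put

$$
N=\lceil(n/(\eta\log n))^{1/3}\rceil,\quad \Delta=1/N,\quad k=n\Delta,\quad\theta=C_0n\Delta^3\sim C_0\eta\log n .
$$

Let $z_i=\rho(1-i\Delta)$ and define $\tau_i$ by $z(\tau_i)=z_i$. The $\tau_i$ decrease with spacings of order $\Delta$. Let

$$
\mathcal I_i(\tau)=n\log\frac{\tau+z_{i-1}}{\tau+z_i},\qquad i=1,\dots,N.
$$

Layer $i$ carries $b_i$ nats, where $b_i$ is $\mathcal I_i(\tau_i)+\theta$ rounded down to a whole number of bits. Taylor expansion about the maximizer in (2) gives

$$
\sum_ib_i\varphi(\tau_i)\ge nC_{\rm e}+(cC_0-C)\,n\Delta^2 . \tag{4}
$$

The layers define a tree. Attach an independent $\mathcal{CN}(0,\rho\Delta\mathsf I_n)$ vector to each edge, and let $S_v$ be the sum along the path to node $v$. Let $\tilde X$ be the sum at the transmitted leaf and put $\nu=\lceil|\tilde X|^2/\rho\rceil/n$. Then $\mathbb E[\nu-1]$ and $\mathbb E[(\nu-1)^2]$ are $O(1/n)$, and typically $|\nu-1|\le\Delta$.

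The encoder sends $\tilde X/\sqrt\nu$, which meets the power constraint. It also sends $\min\{\nu,2\}$ in $\lceil\log^2n\rceil$ additional channel uses. At bounded noise levels this header can typically be decoded, and it costs $O(\log^2n)$ nats.

The receiver thus obtains $Y=\tilde X+\sqrt\tau Z$ with known $\tau=\nu T$. Fix a slightly enlarged interval $\mathcal T\supset[t_-,t_+]$. If $\tau>\max\mathcal T$, or if $T>2\max\mathcal T$, the receiver outputs the empty string. If $\tau<\min\mathcal T$, it adds noise to make $\tau=\min\mathcal T$.

Let $q_j$ be the density of $\mathcal{CN}(0,(\tau+z_j)\mathsf I_n)$. A node $v$ of depth $j$ has score

$$
\log\frac{q_j(Y-S_v)}{q_0(Y)}-\sum_{i\le j}\mathcal I_i(\tau_i).
$$

Let $D_0(\tau)=\#\{i\ge1:\tau_i\ge\tau\}$ and $J=\lceil C/\sqrt\eta\,\rceil$ with $C$ large. The decoder outputs the node of highest score among those of depth at most $D_0+J$. We choose $\eta$ so that $3J\theta\le\frac1{20}\log n$.

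### B. The correct path

The correct node of depth $j$ has score $A_j=\sum_{i\le j}x_i$, where

$$
x_i(\tau)=\mathcal I_i(\tau)-\mathcal I_i(\tau_i)+\zeta_i(\tau),\qquad
\zeta_i=\frac{|R_{i-1}|^2}{\tau+z_{i-1}}-\frac{|R_i|^2}{\tau+z_i}.
$$

Here $R_i$ is $Y$ minus the first $i$ correct layers. We hold $Z$ fixed as $\tau$ varies.

Each $\zeta_i$ is a linear combination of centered inner products among layer $i$, the sum of the later layers, and $Z$. The coefficients are smooth in $\tau$. Those of the products not involving layer $i$ are $O(\Delta)$, as are their derivatives. Hence $\Upsilon_i=\sup_{\mathcal T}(|\zeta_i|+|\zeta_i'|)$ satisfies $\mathbb E\Upsilon_i^2\le Ck$. By Bernstein's inequality, typically

$$
\Upsilon_i\le C\sqrt{k\log n}\le Ck\Delta/\sqrt\eta,\qquad cn\le|R_i|^2\le Cn
$$

for all $i$ and all $\tau\in\mathcal T$. We work on this event. Then

$$
x_i'\le-ck,\qquad x_i\ge k\Delta\ \ (i\le D_0-J),\qquad x_i<0\ \ (i>D_0+J). \tag{5}
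$$

So $D=\arg\max_jA_j$ is within $J$ of $D_0$.

Put $\sigma_i=\mathbb 1\{i\le D\}-\mathbb 1\{i\le D_0\}$ and $\Upsilon(\tau)=\max_{|i-D_0|\le J+1}\Upsilon_i/(k\Delta)$. Then $\mathbb E\Upsilon(\tau)^2\le CJ/(n\Delta^3)=o(1)$. We have $x_D\ge0$ if $D>0$, and $x_{D+1}\le0$ if $D<N$. Therefore $\sigma_i\ne0$ forces $|\tau-\tau_i|\le C\Delta\Upsilon$, and at most $1+C\Upsilon$ indices have $\sigma_i\neq0$.

Given $\nu$, the variable $\nu T$ has distribution function $\varphi_\nu(\tau)=\varphi(\tau/\nu)$. The average of $\sum_{i\le D}b_i$ over the fading is

$$
\sum_ib_i\varphi_\nu(\tau_i)+\int_{\mathcal T}\varphi_\nu'\sum_i\sigma_ib_i\,d\tau. \tag{6}
$$

The first term has expectation $\sum_ib_i\varphi(\tau_i)+O(1)$.

For the second term, consider the function $\varphi_\nu(A_D-A_{D_0})$. It vanishes at both ends of $\mathcal T$. It is Lipschitz apart from jumps $\varphi_\nu(\tau_i)\zeta_i(\tau_i)$ at the points $\tau_i$. Consequently

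$$
\int_{\mathcal T}\sum_i\sigma_i(\varphi_\nu x_i)'\,d\tau=-\sum_i\varphi_\nu(\tau_i)\zeta_i(\tau_i).
$$

The right side has expectation $O(N\sqrt{k/n})$, because $\mathbb E\zeta_i(\tau_i)=0$. Stationarity in (2) gives $|(\varphi\mathcal I_i)'|\le Ck(|\tau-\tau_i|+\Delta)$, and hence

$$
|b_i\varphi_\nu'+(\varphi_\nu x_i)'|\le Ck\Delta(1+\Upsilon)\qquad\text{when }\sigma_i\ne0 .
$$

Thus the second term of (6) has expectation at least $-Cn\Delta^2$. By (4), for large $C_0$,

$$
\mathbb E\sum_{i\le D}b_i\ge nC_{\rm e}+2n\Delta^2. \tag{7}
$$

### C. Incorrect paths

Condition on the correct path, $Z$ and $\tau$. Consider an incorrect node of depth $j$ whose last correct ancestor has depth $i<j$. Its remaining edges sum to an independent vector $S\sim\mathcal{CN}(0,(j-i)\rho\Delta\mathsf I_n)$. The variable $\imath=\log(q_j(R_i-S)/q_i(R_i))$ satisfies $\mathbb Ee^{\imath}=1$. By Markov's inequality, some node of this type reaches the score $A_D$ with probability at most

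$$
e^{(j-i)\theta-(A_D-A_i)} . \tag{8}
$$

If $i<D_0-2J$, then (5) gives $A_D-A_i\ge(j-i)k\Delta/3$, so (8) is negligible.

Otherwise $j-i\le3J$, and (8) can be multiplied by $C/\sqrt k$, as in [8, Lemma 47]. To see this, tilt the law of $S$ by $e^{\imath}$. It remains Gaussian, with mean $O(J\Delta)R_i$ and variance of order $(j-i)\Delta$ per coordinate. Fix all real coordinates of $S$ except the one along $R_i$. In terms of that standardized coordinate, $\imath$ is monotone with slope at least $c\sqrt k$ on $[-\sqrt n,\sqrt n]$. So $\imath$ has tilted probability at most $C/\sqrt k$ of lying in any unit interval, and $\mathbb P[\imath\ge y]\le Ce^{-y}/\sqrt k$.

The error probability $P_{\rm e}$ therefore has ensemble mean at most $CJ^2e^{3J\theta}/\sqrt k=o(n^{-1/4})$.

An error reduces the credited length below $\sum_{i\le D}b_i$ only if $i<D$, and then by at most $CJk$. For fixed $i$, the slope bound in (5) gives

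$$
\int_{\mathcal T}\mathbb 1\{i<D\le i+3J\}\,e^{-(A_D-A_i)}\,d\tau\le CJ/k.
$$

At $\tau=\min\mathcal T$ we have $A_D-A_i\ge ck$ for $i<D$, so that atom is negligible. The expected reduction is thus at most $CJ^3Ne^{3J\theta}/\sqrt k=o(n^{1/3})$.

Together with (7), this shows that some codebook has expected rate $R$ and error probability $P_{\rm e}$ with

$$
nR-n^{7/12}P_{\rm e}\ge nC_{\rm e}+n\Delta^2 .
$$

Its rate is as claimed. Theorem 3, whose proof is independent of this appendix, then gives $P_{\rm e}\le Cn^{-1/4}\log^{21}n=o(n^{-1/5})$. ∎

## Appendix II: Proof of Theorem 3 (Converse)

After scaling by $\sqrt2$, the receiver observes $Y_t$ at $t=T$, with $|X|^2\le2n\rho$.

*Truncation.* For every codeword $x$,

$$
\frac{|y|^2}{t+\rho}\le\frac{|y-x|^2}{t}+2n.
$$

Hence $\int\sup_xp(y|x)\,dy\le(e(1+\rho/t))^n$, and the first $\ell$ bits are decoded correctly with probability at most $2^{-\ell}(e(1+\rho/t))^n$. The bits beyond position $n^2$ therefore contribute at most

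$$
2+\mathbb E\big[n\log_2(e(1+\rho|\mathbf H|^2))-n^2\big]^+=O(1).
$$

It remains to bound $\int V\,d\varphi$.

*Weights.* Let $G(z)=\min_t(t+z)/\varphi(t)$, so that $C_{\rm e}=\int_0^\rho dz/G(z)$. Finite mean gain implies $\varphi(t)/t\to0$ as $t\to0$, so the minimum for $z=0$ is attained at some $t^*>0$. The function $G$ is positive and concave, with slopes in $[1,1/\varphi(t^*)]$.

Let $N=\lceil n^{1/3}\rceil$ and $z_j=j\rho/N$. Let $\hat G$ interpolate $G$ linearly between the $z_j$. By concavity,

$$
\int_0^\rho\frac{dz}{\hat G(z)}\le C_{\rm e}+CN^{-2}. \tag{9}
$$

On $[z_{j-1},z_j]$ write $\hat G(z)=(t_j+z)/\psi_j$. Put $t_0=0$ and $t_{N+1}=G(\rho)-\rho$. Then $t^*\le t_1\le\dots\le t_{N+1}$. Define

$$
\psi(t)=\frac{t+z_j}{G(z_j)}\quad\text{on }[t_j,t_{j+1}],\qquad \psi(t)=1\quad\text{for }t\ge t_{N+1}.
$$

This is a continuous distribution function with $\psi(t_j)=\psi_j$ and $\psi\ge\varphi$. As $V$ is nonincreasing, $\int V\,d\varphi\le\int V\,d\psi$.

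*Summation.* The range $t\le n^{-2}$ contributes $O(1)$. Split the rest of $[0,t_{N+1}]$ into dyadic ranges $[\alpha,2\alpha]$. Cut each range into $O(n^{1/3})$ intervals of length at most $\alpha n^{-1/3}$, including the $t_j$ among the endpoints.

On an interval inside $[t_j,t_{j+1}]$, apply Theorem 2 to $X/\sqrt\alpha$ with $z=z_j/\alpha$. This $z$ is bounded, because $z_j=0$ for $t<t^*$. After rescaling we have $0\le\mathsf J\le2n$, so the remainders in one dyadic range sum to at most $C\alpha n^{1/3}\log^{21}n$. Summing over $\alpha$ gives $Cn^{1/3}\log^{21}n$.

The main terms are the increments of $\psi(t)\big(\mathsf h(t)-n\log(2\pi e(t+z_j))\big)$. The entropies cancel at interior endpoints. The two outer boundary terms are nonpositive, since

$$
n\log(2\pi et)\le\mathsf h(t)\le n\log(2\pi e(t+\rho)).
$$

What is left is

$$
n\sum_{j=1}^N\psi_j\log\frac{t_j+z_j}{t_j+z_{j-1}}=n\int_0^\rho\frac{dz}{\hat G(z)},
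$$

and (9) completes the proof. ∎

## Appendix III: Proof of Theorem 2

Denote the interval in the theorem by $I_0$. A *level* is an integer $0\le\ell\le\min\{K,n^2\}$. Let $p_t$ be the density of $Y_t$, and let $p_{\ell,t}$ be its conditional density given $B^\ell$. Put $\lambda_t=t+z$ and

$$
\mu_{\ell,t}=Y_t+\lambda_t\nabla\log p_{\ell,t}(Y_t),\qquad\mu_t=\mu_{0,t},\qquad\mu_t^*=X-\frac ztW_t,
$$

$$
\Lambda_\ell(t)=-\log\mathbb P[B^\ell\mid Y_t].
$$

Thus $\Lambda_\ell(t)$ is the posterior surprisal of the correct prefix. We have $\mu_{\ell,t}=\mathbb E[\mu_t^*\mid B^\ell,Y_{\ge t}]$, where $Y_{\ge t}$ denotes the path after time $t$.

By de Bruijn's identity, the bracket in (3) has derivative

$$
\mathcal D(t)=\frac{\mathbb E|\mu_t|^2}{2\lambda_t}-D\big(p_t\,\|\,\mathcal N(0,\lambda_t\mathsf I)\big).
$$

The logarithmic Sobolev inequality [15] states that a law with density $g$ relative to the standard Gaussian satisfies $\mathbb E\log g\le\frac12\mathbb E|\nabla\log g|^2$, with expectations under that law. It gives $\mathcal D\ge0$. Since $V\le n^2$, we may therefore assume $|I_0|\ge n^{-3}$.

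All quantities that we average below are bounded by $n^{20}(1+\sup_{t\le3}|W_t|)^2$. Atypical events thus contribute negligibly to expectations.

### A. Estimates along the noise path

We use the time reversal of the heat flow [17]. Run backward in time, in the filtration of $(B^\ell,Y_{\ge t})$, the process $Y$ is a Brownian motion with drift $(\mu_{\ell,t}-Y_t)/\lambda_t$. In the filtration of $(B,Y_{\ge t})$ its drift is $(\mu_t^*-Y_t)/\lambda_t$, and $\mu^*$ is a martingale with diffusion coefficient $z/t$. In particular, $\mu_t$ is a backward martingale.

For a continuous local martingale $M$ started at zero and any fixed $\alpha>0$, the exponential inequality gives, typically,

$$
|M|\le\alpha\langle M\rangle+C_\alpha\log n. \tag{10}
$$

We also use that one direction is learned quickly. If $\frac12\le s<a\le3$ and $\xi$ is a unit vector determined by $(B^\ell,Y_{\ge a})$, then

$$
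\mathbb P\big[|\langle\xi,\mu_{\ell,s}-\mu_a^*\rangle|>x\ \big|\ B^\ell,Y_{\ge a}\big]\le4e^{-c(a-s)x^2}. \tag{11}
$$

Indeed, given $(B,Y_{\ge a})$, the vector $S=\frac{X-Y_s}s+\frac{Y_a-Y_s}{a-s}$ is centered Gaussian with covariance at most $C(a-s)^{-1}\mathsf I$. Moreover,

$$
\mu_s^*-\mu_{\ell,s}=\lambda_s\big(S-\mathbb E[S\mid B^\ell,Y_{\ge s}]\big).
$$

Conditional expectation preserves sub-Gaussian bounds, and $\mu_s^*-\mu_a^*$ is Gaussian with bounded covariance and independent of $(B,Y_{\ge a})$. This proves (11).

**Lemma 5.** Write $Q_\ell(a,b)=\int_a^b|\mu_{\ell,u}-\mu_u|^2du$. Typically, the following hold for all levels and all times in $[\frac12,\frac52]$.

(i) For $a\le b$,
$$cQ_\ell(a,b)-C\log n\le\Lambda_\ell(b)-\Lambda_\ell(a)\le CQ_\ell(a,b)+C\log n .$$

(ii) If $\delta\ge n^{-8}$, $a\le b\le a+9\delta$ and $s\le a-\delta/2$, then
$$Q_\ell(a,b)\le C\Big(\int_a^b|\mu_u-\mu_s|^2du+\Lambda_\ell(a)+\log n\Big).$$

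(iii) For the same $a,b,s$ and every $t\ge b$,
$$\int_a^b|\mu_u-\mu_t|^2du\le C\big(\delta|\mu_s-\mu_t|^2+\log n\big).$$

*Proof:* For fixed times, enlarging $C$ makes each failure probability below smaller than any given power of $1/n$. The processes involved are typically Hölder continuous with polynomial constants. A union bound over a fine polynomial grid therefore reduces the lemma to fixed times.

The difference $\Lambda_\ell(b)-\Lambda_\ell(a)$ is the log-likelihood ratio of the backward path on $[a,b]$, with and without knowledge of $B^\ell$. By Girsanov's theorem it equals $M+\frac12\langle M\rangle$, where $\langle M\rangle=\int_a^b\lambda_u^{-2}|\mu_{\ell,u}-\mu_u|^2du$. Now (10) gives (i).

Next let $\xi_u$ be adapted to $(B^\ell,Y_{\ge u})$ and put $Q=\int_a^b|\xi_u|^2du$. We claim that typically

$$
\int_a^b\langle\xi_u,\mu_{\ell,u}-\mu_s\rangle\,du\le\tfrac12Q+C\big(\Lambda_\ell(a)+\log n\big). \tag{12}
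$$

Split $\mu_{\ell,u}-\mu_s$ into three terms.

- The term $\mu_{\ell,u}-\mu_u^*$ gives the difference of the stochastic integrals of $\lambda_u\xi_u$ against the backward Brownian motions of the two filtrations. Both have quadratic variation at most $CQ$, so (10) applies.
- The term $\mu_u^*-\mu_a^*$ gives, after integration by parts, a stochastic integral against $\mu^*$ with quadratic variation at most $CQ$. Again (10) applies.
- The last term gives $\langle\bar\xi,\mu_a^*-\mu_s\rangle$, where $\bar\xi=\int_a^b\xi_u\,du$ and $|\bar\xi|^2\le9\delta Q$. For each possible value of $B^\ell$, the vector $\bar\xi$ is determined by $Y_{\ge a}$. At most $e^j$ values have posterior probability at least $e^{-j}$ given $Y_a$. Apply (11) at level $0$ to each of them and sum over $j$. This bounds the term by $C\sqrt{Q(\Lambda_\ell(a)+\log n)}$.

This proves (12). For (ii) take $\xi_u=\mu_{\ell,u}-\mu_u$. For (iii) take $\ell=0$ and $\xi_u=\mu_u-\mu_t$. In each case the Cauchy–Schwarz inequality finishes the proof. ∎

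### B. The logarithmic Sobolev inequality along a random partition

*Dyadic intervals* are obtained from $I_0$ by repeated bisection. A *marked partition* is a random partition of $I_0$ into dyadic pieces $I$ of length at least $n^{-8}$, each carrying a level $\ell_I$. We require it to be a function of $B$ and finitely many samples $Y_s$ with $s\in[\frac12,\frac52]$. The *cost* of a piece is

$$
\gamma_I=\log n+\max_{t\in I}\Lambda_{\ell_I}(t).
$$

For $t\in I$ write $\ell_t=\ell_I$ and $U_t=(I,B^{\ell_I})$. For a *mark* $u=(I,v)$, let $A_u$ be the event that $I$ is a piece and $B^{\ell_I}=v$. We consider only marks with $\mathbb P[A_u]>0$.

Let $m_u$ be the projection onto the ball of radius $n^3$ of

$$
Y_3+\lambda_3\nabla\log p(Y_3\mid A_u).
$$

The *candidates* are the $m_u$ for which $v$ is a prefix of $B$, and the level of such a candidate is the length of $v$. There are at most $n^{11}$ candidates. Those of level at most $\ell$ are determined by $(B^\ell,Y_3)$. We order the candidates by level, breaking ties by a fixed rule, and denote this order by $\prec$.

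Let $\Xi_\ell$ be the set of unit vectors parallel to a difference of two candidates of level at most $\ell$. For a candidate $m$ of level $\ell$, put

$$
\beta(m)=\max_{\xi\in\Xi_\ell}|\langle\xi,\mu_3^*-m\rangle|,
$$

with $\beta(m)=0$ if $\Xi_\ell$ is empty. If candidates $x_1,x_2$ have levels no larger than those of $x_3,x_4$, then

$$
|\langle x_2-x_1,x_4-x_3\rangle|\le\big(\beta(x_3)+\beta(x_4)\big)\,|x_2-x_1|. \tag{13}
$$

So candidates with small $\beta$ have nearly orthogonal increments. By (11), for each $t\in I_0$, typically

$$
|\langle\xi,\mu_{\ell,t}-\mu_3^*\rangle|\le C\sqrt{\log n}\qquad\text{for all }\ell\text{ and all }\xi\in\Xi_\ell. \tag{14}
$$

Finally, define

$$
\mathcal E_t=|\mu_t-m_{U_t}|+\beta(m_{U_t}),\qquad\bar{\mathcal E}=\int_{I_0}\mathbb E\,\mathcal E_t^2\,dt .
$$

**Lemma 6.** Every marked partition satisfies

$$
\log2\int_{I_0}\mathbb E\ell_t\,dt+c\,\bar{\mathcal E}\le\int_{I_0}\mathcal D(t)\,dt+C\,\mathbb E\sum_I\gamma_I .
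$$

*Proof:* *Step 1: a fixed time.* Fix a time $t$ that is not a sampling time. For marks whose interval contains $t$, put $r_u(y,y')=\mathbb P[A_u\mid Y_t=y,Y_3=y']$. Then $\sum_ur_u=1$.

Use the coordinates $y/\sqrt{\lambda_t}$ and $(y'-y)/\sqrt{3-t}$. Let $g_u$ be the density of these coordinates given $A_u$, relative to the standard Gaussian on $\mathbb R^{4n}$. Then

$$
\nabla\log g_u=(\mu_t/\sqrt{\lambda_t},\,0)+\nabla\log r_u .
$$

Let $d_u=\mathbb E[\frac12|\nabla\log g_u|^2-\log g_u\mid A_u]$ and $\mathcal F(t)=\mathbb E|\nabla\log r_{U_t}|^2$. Since $\sum_u\nabla r_u=0$, the cross term vanishes on averaging, and

$$
\sum_u\mathbb P[A_u]\,d_u=\mathcal D(t)+\tfrac12\mathcal F(t)-I(U_t;Y_t,Y_3). \tag{15}
$$

Rotate the coordinates so that the first block is $y'/\sqrt{\lambda_3}$, and write $\nabla_1$ for the gradient in that block. Apply the logarithmic Sobolev inequality to the marginal of the first block and to the conditional law of the second. This gives

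$$
d_u\ge\tfrac12\,\mathbb E\Big[\big|\nabla_1\log g_u-\mathbb E[\nabla_1\log g_u\mid Y_3,A_u]\big|^2\ \Big|\ A_u\Big].
$$

Here $\nabla_1\log g_u=\mu_t/\sqrt{\lambda_3}+\nabla_1\log r_u$. Its conditional mean is the relative score of the marginal, namely $m_u/\sqrt{\lambda_3}$ before projection. Typically $|\mu_t|\le Cn^2$, so the projection does not increase the distance to $\mu_t$.

Also, $\mathbb P[A_u]\le2^{-\ell}$ for a mark of level $\ell$, so the entropy $H(U_t)$ is at least $\mathbb E\ell_t\log2$. Thus (15) gives, up to a negligible term,

$$
\mathbb E\ell_t\log2+c\,\mathbb E|\mu_t-m_{U_t}|^2\le\mathcal D(t)+H(U_t\mid Y_t)+C\mathcal F(t). \tag{16}
$$

*Step 2: the entropy term.* There are at most $n^{11}$ pairs $(I,\ell)$. Hence $H(U_t\mid Y_t)\le11\log n+\mathbb E\Lambda_{\ell_t}(t)$, whose integral over $I_0$ is at most $C\,\mathbb E\sum_I\gamma_I$.

*Step 3: the gradient in $y'$.* Given $(Y_t,Y_3)$, the vector $Y_{5/2}$ is Gaussian with variance of order one per coordinate. The function $r_u$ depends on $y'$ only through the mean of this Gaussian. Conditioning a standard Gaussian on an event of probability $r$ moves its mean by at most $\sqrt{2\log(1/r)}$. Therefore $|\nabla_{y'}\log r_u|^2\le C\log(1/r_u)$. This part of $\mathcal F(t)$ is at most $CH(U_t\mid Y_t)$.

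*Step 4: the gradient in $y$.* Fix $u=(I,v)$ with $I=[a,b]$. Consider the forward and backward martingales

$$
M_t^+=\mathbb P[A_u\mid B,Y_3,Y_{\le t}],\qquad M_t^-=\mathbb P[A_u\mid Y_{\ge t}].
$$

Between sampling times they are smooth functions of the current value $Y_t$, and $\nabla$ denotes the gradient in that value.

Given $(Y_t,Y_3)$, the samples after $t$ are independent of $B$ and the samples before $t$. Differentiating the product of these two conditional densities gives

$$
\nabla_yr_u=\mathbb E[\nabla M_t^++\nabla M_t^-\mid Y_t,Y_3].
$$

By the Cauchy–Schwarz inequality,

$$
\mathbb E\frac{|\nabla_yr_u|^2}{r_u}\le2\,\mathbb E\frac{|\nabla M_t^+|^2}{M_t^+}+2\,\mathbb E\frac{|\nabla M_t^-|^2}{M_t^-}.
$$

Itô's formula for $M\log M$ bounds the integral of the right side over $I$ by

$$
4\,\mathbb E[-M_a^+\log M_a^+]+4\,\mathbb E[-M_b^-\log M_b^-].
$$

Use $-M\log M\le M\log(1/q)+q$. In the first term take $q=n^{-11}\mathbb 1\{v\text{ is a prefix of }B\}$. In the second take $q=n^{-11}\mathbb P[v\text{ is a prefix of }B\mid Y_b]$. In both cases the values of $q$ sum to at most one over all marks. Summing over $u$ and adding Step 3 gives

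$$
\int_{I_0}\mathcal F(t)\,dt\le C\,\mathbb E\sum_I\gamma_I.
$$

*Step 5: conclusion.* By (14), typically

$$
\mathcal E_t\le2|\mu_t-m_{U_t}|+|\mu_t-\mu_{\ell_t,t}|+C\sqrt{\log n}.
$$

By Lemma 5(i), the square of the middle term has integral at most $C\gamma_I$ over a piece $I$. Integrating (16) proves the lemma. ∎

### C. Choice of the partition

Put $\Theta=\log^{22}n$, and for an interval $I$ let

$$
\operatorname{Var}(I)=\min_x\int_I|\mu_u-x|^2du.
$$

A dyadic interval $I$ is *active* if $\operatorname{Var}(3I)>\Theta$. Typically, no interval of length at most $n^{-5}$ is active. An active interval $I$ of length greater than $n^{-5}$ is *critical* if $99I\subset I_0$ and $99I$ contains no active interval of length $|I|/2$. Chaining overlapping intervals shows that a critical interval satisfies

$$
\operatorname{Var}(3I)>\Theta,\qquad\operatorname{Var}(99I)\le C\Theta. \tag{17}
$$

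Let $N_{\rm c}$ be the number of critical intervals.

**Lemma 7.** There is a marked partition for which, typically, $\ell_t$ is nonincreasing and $\Lambda_{\ell_t}(t)\le C\Theta$ on $I_0$, and

$$
\int_{I_0}V(t)\,dt+c\,\bar{\mathcal E}\le\int_{I_0}\mathcal D(t)\,dt+C\sqrt\Theta\,\log^3n\,(1+\mathbb EN_{\rm c}). \tag{18}
$$

*Proof:* Let $L_t$ be the largest level $\ell$ such that $\Lambda_\ell(t')\le3\log n$ for some $t'\in I_0$ with $t'\ge t$. It is nonincreasing in $t$. A decoder guesses $B^\ell$ correctly while $\Lambda_\ell(t)>3\log n$ with probability at most $n^{-3}$. Hence

$$
V(t)\le\mathbb EL_t\log2+1.
$$

We work on the typical event of Lemma 5, and use one piece of level $0$ outside it. By Lemma 5(i),

$$
\Lambda_{L_t}(s)\le C\log n\qquad\text{for }s\le t. \tag{19}
$$

Bisect $I_0$, stopping at each interval as soon as it is inactive. The number of resulting intervals is at most one plus the number of active intervals.

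Consider an active $I$ with $400I\subset I_0$. If it is not critical, pass to an active interval of half the length inside $99I$, and repeat. This ends at a critical interval inside $200I$. Each critical interval is reached from boundedly many intervals of each length, and only boundedly many intervals of each length have $400I\not\subset I_0$. So the bisection produces at most $C(1+N_{\rm c})\log n$ intervals.

Let $I=[a,b]$ be one of them. Apply Lemma 5(ii) with $\ell=L_a$, and average over $s\in[a-|I|,a-|I|/2]$. Since $I$ is inactive, $Q_\ell(a,b)\le C\Theta$. By Lemma 5(i), $\Lambda_{L_a}\le C\Theta$ on $I$. There are two cases.

*Case 1: $\int_I(L_a-L_t)\,dt\ge\Theta\log n$.* Make $I$ one piece, with level $L_a$. Its cost is at most $C\Theta$, which is outweighed in Lemma 6 by the surplus $\int_I(\ell_t-L_t)\,dt$.

*Case 2: $\int_I(L_a-L_t)\,dt<\Theta\log n$.* Split $I$ from left to right into intervals of lengths $|I|/2,|I|/4,\dots$, until the remainder has length at most $n^{-6}$. On each resulting interval $I'$,

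$$
|I'|\sup_{t\in I'}(L_a-L_t)\le\Theta\log n.
$$

This follows from monotonicity of $L_t$, and for the remainder from $L_a\le n^2$. Cut each $I'$ into $q$ equal pieces, where $q\in[\sqrt\Theta,2\sqrt\Theta)$ is a power of two. Give each piece the value of $L$ at its right endpoint. By (19), each piece costs at most $C\log n$. Both the total cost in $I$ and the shortfall $\int_I(L_t-\ell_t)\,dt$ are then at most $C\sqrt\Theta\log^2n$.

Each level used is a value of $L$ on the closure of its piece, so $\ell_t$ is nonincreasing. The construction takes finitely many values. It therefore agrees, outside an event of arbitrarily small probability, with a function of $B$ and finitely many samples. Apply Lemma 6 to that function to obtain (18). ∎

From now on, the candidates and $\mathcal E_t$ refer to this partition.

### D. Near ties are rare

Put $\kappa=\log^3n$, and fix a radius $r\in[n^{1/7},n^{1/3}]$ and a constant $C_1$. Call a candidate *good* if $\beta\le r/\kappa$. There is a *near tie* at time $t$ if there are good candidates $m\prec m'$ such that, with $\ell$ the level of $m'$,

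$$
|\mu_t-m|\le r/\kappa,\quad|m'-m|\ge8r,\quad\Lambda_\ell(t)\le C_1\Theta,\quad|\mu_{\ell,t}-\mu_t|\le C_1r . \tag{20}
$$

In words, $\mu_t$ sits at one candidate while the prefix of a distant candidate is almost decodable.

**Lemma 8.** For every $t\in I_0$,

$$
\mathbb P[\text{near tie at }t]\le\frac{C\,\Theta\log^7n}{r}\Big(1+\frac{\mathbb E\,\mathcal E_t^2}{r^2}\Big).
$$

*Proof:* Condition on $(B,Y_3)$. The candidates are then fixed, and $Y_t$ has an isotropic Gaussian law $\Gamma$ with variance in $[\frac23,\frac34]$. Write $\mu(y)$ and $\mu_\ell(y)$ for the values of $\mu_t$ and $\mu_{\ell,t}$ at $Y_t=y$. We cover the near ties by thin sets, each having many disjoint translates inside a larger set, and show that the larger sets overlap little.

*Step 1: a net.* Let $x_1$ be the first good candidate. Let $x_{j+1}$ be the first good candidate after $x_j$ at distance at least $r$ from it. We claim that

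$$
|x_i-x_j|^2\ge c\,|i-j|\,r^2 . \tag{21}
$$

Let $\varrho_q$ be the least distance between net points whose indices differ by at least $q$. By (13), $\varrho_1\ge r(1-2/\kappa)$. Splitting an increment into two parts and using (13) again gives

$$
\varrho_{2q}^2\ge2\varrho_q^2-4r\varrho_q/\kappa\ge2(1-4/\kappa)\varrho_q^2.
$$

Only $O(\log n)$ doublings are possible, so (21) follows.

*Step 2: a direction that exposes $x_j$.* Let $x_j^+$ be the first good candidate after $x_j$ at distance at least $7r$ from it. We consider only those $j$ for which it exists. Call a candidate $x$ *admissible* if $|x-x_j|\ge\max\{r,\kappa\beta(x)\}$, and then put

$$
e(x)=\frac{x_j-x}{|x_j-x|}.
$$

The candidate $x_j^+$ is admissible.

Let $x\prec x'$ be admissible, and put $v=x_j-x$ and $v'=x_j-x'$. Inequality (13) gives

$$
\langle v,v'\rangle\ge
\begin{cases}
|v'|^2-\frac2\kappa|v'|(|v|+|v'|),&x\prec x'\prec x_j,\\[2pt]
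-\frac2\kappa|v||v'|,&x\prec x_j\prec x',\\[2pt]
|v|^2-\frac1\kappa|v|(|v|+|v'|),&x_j\prec x\prec x'.
\end{cases}
$$

Hence $\langle e(x),e(x')\rangle\ge-2/\kappa$ always. This inner product is at least $\frac14$ if $x$ and $x'$ lie on the same side of $x_j$ in the order and their distances from $x_j$ are within a factor of two.

Group the admissible candidates into $O(\log n)$ classes by side and dyadic distance. Choose one representative from each class and set

$$
w_j=e(x_j^+)+\frac1{\log^2n}\sum_{\text{representatives }x}e(x).
$$

Then

$$
|w_j-e(x_j^+)|=o(1),\qquad\langle w_j,e(x)\rangle\ge\frac1{8\log^2n}\quad\text{for every admissible }x. \tag{22}
$$

Define

$$
f_j(y)=\langle w_j,\mu(y)-x_j\rangle,\qquad\mathcal B_j=\{y:f_j(y)\ge-3r\}.
$$

*Step 3: the sets $\mathcal B_j$ overlap little.* Let $x=m_{U_t}$. If $|x-x_j|>\kappa(r+\mathcal E_t)$, then $x$ is admissible, and (22) gives

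$$
f_j(Y_t)\le2\mathcal E_t-\tfrac18(r+\mathcal E_t)\log n<-3r .
$$

So $Y_t\in\mathcal B_j$ forces $|x-x_j|\le\kappa(r+\mathcal E_t)$. By (21),

$$
\sum_j\mathbb 1\{Y_t\in\mathcal B_j\}\le C\kappa^2\big(1+\mathcal E_t^2/r^2\big). \tag{23}
$$

*Step 4: a near tie lies in a thin set.* Suppose that (14) and (20) hold at $Y_t=y$. Let $x_j$ be the last net point with $x_j\preceq m$. Then $|m-x_j|<r$, so $f_j(y)\ge-2r$. Also $|m'-x_j|\ge7r$, so $x_j^+$ exists and $x_j^+\preceq m'$.

By (14) and the goodness of $x_j^+$, we have $|\langle e(x_j^+),\mu_\ell(y)-x_j^+\rangle|\le2r/\kappa$. Since $|\mu_\ell(y)-x_j|\le Cr$, the first part of (22) yields

$$
\langle w_j,\mu_\ell(y)-x_j\rangle\le-6r . \tag{24}
$$

Consider the functions

$$
F(y)=\lambda_t\log p_t(y)+\tfrac12|y|^2,\qquad F_\ell(y)=\lambda_t\log\big(2^{-\ell}p_{\ell,t}(y)\big)+\tfrac12|y|^2 .
$$

Their gradients are $\mu$ and $\mu_\ell$. Their Hessians are at least $-\bar z\,\mathsf I$, because $p_t$ and $p_{\ell,t}$ are mixtures of Gaussians of variance $t\ge1$. Moreover, $F\ge F_\ell$ everywhere, and at our point $F(y)-F_\ell(y)=\lambda_t\Lambda_\ell(t)\le C\Theta$.

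For $0<\sigma\le1$ and $y^-=y-\sigma w_j$, these facts give

$$
F(y^-)\ge F_\ell(y^-)\ge F(y)-\sigma\langle w_j,\mu_\ell(y)\rangle-C\Theta,
$$

$$
F(y)\ge F(y^-)+\sigma\langle w_j,\mu(y^-)\rangle-C .
$$

Adding them and using (24), we get $f_j(y^-)\le-6r+C\Theta/\sigma$. Take $\sigma$ to be a sufficiently large constant multiple of $\Theta/r$. Then $y$ belongs to

$$
\mathcal A_j=\{y:f_j(y)\ge-2r,\ f_j(y-\sigma w_j)\le-4r\}.
$$

*Step 5: translation.* The Hessian bound gives $f_j(y+\alpha w_j)\ge f_j(y)-C$ for $0\le\alpha\le1$. Consequently, the translates

$$
\mathcal A_j+i\sigma w_j,\qquad 0\le i\le\frac1{\sigma\sqrt{\log n}},
$$

lie in $\mathcal B_j$. They are also disjoint. Indeed, if $y$ and $y+i\sigma w_j$ were both in $\mathcal A_j$ with $i\ge1$, then $f_j(y+(i-1)\sigma w_j)$ would be both at least $-2r-C$ and at most $-4r$.

A shift of length at most $2/\sqrt{\log n}$ changes the density of $\Gamma$ by a bounded factor, outside a set of measure $n^{-40}$. Therefore

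$$
\Gamma(\mathcal A_j)\le C\sigma\sqrt{\log n}\;\Gamma(\mathcal B_j)+n^{-40}.
$$

Sum over $j$, average over $(B,Y_3)$, and apply (23). ∎

### E. Counting critical intervals

Let $N(\delta)$ be the number of critical intervals of length $\delta$. Put $r=c_1\sqrt{\Theta/\delta}$, where $c_1$ is a small constant. Since $\delta\le n^{-1/3}$, we have $r\ge n^{1/7}$.

*Radii $r>n^{1/3}$.* Write $I_0=[a_0,b_0]$ and $\mathcal Q=\mathbb E|\mu_{a_0}-\mu_{b_0}|^2$. We have

$$
\mathbb E|\mu_t|^2=\mathbb E|X|^2+2nt-4n\lambda_t+\lambda_t^2\mathsf J(t).
$$

Orthogonality of martingale increments thus gives

$$
\mathcal Q\le2n|I_0|+C\big(\mathsf J(a_0)-\mathsf J(b_0)\big). \tag{25}
$$

It also gives $\sum\mathbb E\operatorname{Var}(3I)\le C\delta\mathcal Q$, where the sum is over dyadic $I$ of length $\delta$ with $3I\subset I_0$. By Markov's inequality,

$$
\mathbb EN(\delta)\le C\mathcal Q/r^2 . \tag{26}
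$$

*Radii $r\le n^{1/3}$.* The expected number of dyadic intervals $I$ of length $\delta$ with $99I\subset I_0$ and

$$
\int_{99I}\mathcal E_t^2\,dt>\frac{r^2\delta}{4\kappa^2} \tag{27}
$$

is at most $C\kappa^2\bar{\mathcal E}/\Theta$. Let $I$ be a critical interval for which (27) fails. We show that, on the typical event, it produces near ties.

Write $3I=[a,b]$, $S_1=[a-2\delta,a-\delta]$ and $S_2=[b,b+\delta]$. By (17) and Lemma 5(iii), if $c_1$ is small then

$$
|\mu_s-\mu_t|\ge10r\qquad\text{for all }s\in S_1,\ t\in S_2 .
$$

Since (27) fails, $\mathcal E_t\le r/\kappa$ on at least three quarters of each of $S_1$ and $S_2$. Choose such a time $s\in S_1$, and put $m'=m_{U_s}$ and $\ell=\ell_s$. For such a time $t\in S_2$, put $m=m_{U_t}$.

Both candidates are good, and $|m'-m|\ge8r$. We have $\ell_s\ge\ell_t$. If these levels were equal, (13) would give $|m'-m|\le2r/\kappa$. Hence $m\prec m'$.

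Apply Lemma 5(ii) to the interval $[s,b+\delta]$, averaging its reference time over $[s-2\delta,s-\delta]$. Using (17) and $\Lambda_\ell(s)\le C\Theta$, we get $Q_\ell(s,b+\delta)\le C\Theta$. Thus $|\mu_{\ell,t}-\mu_t|\le C_1r$ on three quarters of $S_2$, for a suitable constant $C_1$. Lemma 5(i) gives $\Lambda_\ell\le C_1\Theta$ on all of $S_2$.

So there is a near tie on at least half of $S_2$. These intervals $S_2$ are disjoint for distinct $I$ of length $\delta$. Integrating Lemma 8 over $I_0$ and dividing by $\delta/2$ gives

$$
\mathbb EN(\delta)\le\frac{C\kappa^2}{\Theta}\,\bar{\mathcal E}+C\log^7n\,\Big(r|I_0|+\frac{\bar{\mathcal E}}r\Big). \tag{28}
$$

*Conclusion.* Sum (26) and (28) over the $O(\log n)$ dyadic lengths. The terms involving $r$ form geometric sums, and $n^{1/3}|I_0|\le1$. Hence

$$
\mathbb EN_{\rm c}\le C\log^7n\,\big(1+n^{-2/3}\mathcal Q+\bar{\mathcal E}/\Theta\big).
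$$

Insert this in (18), recalling that $\sqrt\Theta=\log^{11}n$:

$$
\int_{I_0}V(t)\,dt+c\,\bar{\mathcal E}\le\int_{I_0}\mathcal D(t)\,dt+C\log^{21}n\,\big(1+n^{-2/3}\mathcal Q\big)+\frac{C}{\log n}\,\bar{\mathcal E}.
$$

For large $n$ the last term is absorbed by $c\,\bar{\mathcal E}$. Together with (25), this is (3). ∎
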